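# Learning from the First Losing Bid: Minimax Regret in Multi-Unit Pay-as-Bid Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder in a repeated pay-as-bid auction submits a decreasing bid for each of $M$ units and is told how many units she won. The best bounds we know on her regret over $T$ auctions are $\widetilde O(MT^{2/3})$ and $\Omega((MT)^{2/3})$. We close this gap and find that neither bound is tight in general. The minimax regret is
$$\widetilde\Theta\big(MT^{3/5}+(MT)^{2/3}\big)$$
for all $M$ and $T$, against both adversarial and i.i.d. rivals. If the auctioneer also publishes the lowest accepted bid, the rate becomes $\widetilde\Theta(MT^{3/5})$ for every $M\ge2$. The setting resembles an example in learning from language feedback. The allocation is the index of the first failed step of a bid, and we measure how a test of this index on one bid transfers to the utilities of other bids.

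## 1 Introduction

Treasury bills, emission permits and electricity are often traded in pay-as-bid auctions. Each participant submits one bid per unit, the highest bids win, and winners pay what they offered. A participant who returns regularly must learn how far to shade her bids, usually without seeing those of her rivals. What she does see has structure. The message "you won 37 units" says that her first 37 bids were high enough and that the 38th was not.

Galgana and Golrezaei (2025) studied this problem with $M$ units and $T$ auctions. When only the allocation is observed, they proved an upper bound of $\widetilde O(MT^{2/3})$ and a lower bound of $\Omega((MT)^{2/3})$. The gap matters most in large markets. As $M$ grows, their results place the regret per unit anywhere between $\sqrt T$ and $T^{2/3}$.

We resolve the question, whose setting resembles an example of Xu et al. (2026) from the theory of language feedback. They check hypotheses with a *verifier* that reads the feedback, and ask how agreement on the actions played *transfers* to agreement about the rewards of other actions. In one of their examples, the feedback names the first wrong step of an $M$-step answer. With $K$ choices per step, this lowers the complexity from $K^M$ to $MK$. An allocation is feedback of this kind, and on a grid of $K$ prices the count $MK$ yields the known upper bound. Choosing the test and the tested actions differently does better. We make three contributions.

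**First, we show that the first losing bid carries more information than a unit-by-unit count suggests.** We test the event that the allocation stops exactly at a given unit, using slightly perturbed bids. The complexity falls from $MK$ to $K+M\sqrt K$, up to logarithms (Proposition 1).

**Second, we give an algorithm with regret $\widetilde O(MT^{3/5}+(MT)^{2/3})$ against arbitrary rivals.** When the lowest accepted bid is published, the second term disappears (Theorem 2).

**Third, we prove matching lower bounds with i.i.d. rivals.** One construction covers both feedback models and both terms (Theorem 3).

## 2 Learning from the First Losing Bid

### 2.1 Formal Setup

The bidder knows her marginal values $1\ge v_1\ge\dots\ge v_M\ge0$. A *bid* is a vector $b$ with $1\ge b_1\ge\dots\ge b_M\ge0$. The $M$ highest rival bids, in increasing order, are $0\le m_1\le\dots\le m_M\le1$. Ties favor the bidder. Define
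$$x_s(p)=\mathbf 1\{p\ge m_s\},\qquad g_s(p)=(v_s-p)\,x_s(p),\qquad x_{M+1}\equiv0 .$$
She wins $y=\sum_{s\le M} x_s(b_s)$ units and earns $u(b,m)=\sum_{s\le M} g_s(b_s)$.

An adversary fixes $m^1,\dots,m^T$ in advance. In round $t$ the bidder submits a bid $B^t$ and receives one of two kinds of feedback.

- **Allocation feedback:** she sees $y$.
- **Price feedback:** she sees $y$ and the lowest accepted bid $z=\min\{b_y,m_{y+1}\}$. A term whose index is out of range is omitted.

Her regret is
$$\mathrm{Regret}(T)=\sup_b\sum_{t=1}^T u(b,m^t)-\mathbb E\sum_{t=1}^Tu(B^t,m^t).$$
We write $R_{\rm alloc}(M,T)$ and $R_{\rm price}(M,T)$ for the minimax regret under the worst choice of values. Throughout, $L=2\lceil\log_2(MT)\rceil+3$, and $O(\cdot)$ hides absolute constants only.

### 2.2 Measuring Information in the Allocation

The sequence $x_s(b_s)$ is nonincreasing in $s$. Hence
$$\mathbf 1\{y\ge s\}=x_s(b_s),\qquad \mathbf 1\{y=s\}=x_s(b_s)-x_{s+1}(b_{s+1}). \tag{1}$$
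The first identity lets the bidder treat each unit as a separate bandit problem. The second offers another way to compare two prices. If two bids differ only at unit $s$, where they offer $p$ and $p'$, then their indicators $\mathbf 1\{y=s\}$ differ by exactly $x_s(p)-x_s(p')$. The events $\{y=s\}$ are disjoint, so on average over $s$ this comparison has small variance.

The comparison has a cost. Bids must be nonincreasing, so changing the price of one unit inside a flat stretch requires moving other units too. The exponent $3/5$ comes from balancing this cost against the smaller variance.

## 3 Learnability

### 3.1 The Feedback Determines the Minimax Rate

**Theorem 1.** There are absolute constants $c_0,C_0>0$ such that for all $M,T\ge1$,
$$c_0\big(MT^{3/5}+(MT)^{2/3}\big)\le R_{\rm alloc}(M,T)\le C_0L^4\big(MT^{3/5}+(MT)^{2/3}\big),$$
and for all $M\ge2$ and $T\ge1$,
$$c_0\,MT^{3/5}\le R_{\rm price}(M,T)\le C_0L^4MT^{3/5}.$$

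Theorem 1 follows from Theorems 2 and 3 below. The term $(MT)^{2/3}$ dominates exactly when $M\le T^{1/5}$.

| Feedback | Minimax regret | Source |
|---|---|---|
| allocation | $\widetilde\Theta(MT^{3/5}+(MT)^{2/3})$ | Theorem 1 |
| allocation and lowest accepted bid, $M\ge2$ | $\widetilde\Theta(MT^{3/5})$ | Theorem 1 |
| all rival bids | $\widetilde\Theta(M\sqrt T)$ | Galgana and Golrezaei (2025) |

**Example 1 (Increasing-block tariffs).** A seller posts marginal prices $\pi_1\le\dots\le\pi_M$ in $[0,1]$. A buyer with marginal values $a_1\ge\dots\ge a_M$ in $[0,1]$ takes each unit with $a_s\ge\pi_s$, and the seller sees the quantity sold. Setting $b=1-\pi$, $m=1-a$ and $v\equiv1$ turns revenue into $u$. Our lower bound uses $v\equiv1$, so the first row of the table is also the minimax rate for this problem.

### 3.2 Utility Decomposes into Blocks

Fix a power of four $K\le T$, and put $\varepsilon=1/K$ and $H=K^{-1/2}$. Let $\mathcal A$ be the set of bids with entries in $\varepsilon\mathbb Z$ that satisfy $b_s\le v_s+\varepsilon$ for all $s$.

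**Lemma 1 (Rounding).** For every bid $b$ there is $b^\circ\in\mathcal A$ with $u(b^\circ,m)\ge u(b,m)-M\varepsilon$ for all $m$. If $b\in\mathcal A$, $h\ge\varepsilon$, and $b'$ is a bid with $b_s\le b'_s\le b_s+3h$ for all $s$, then $u(b',m)\ge u(b,m)-4Mh$.

A *mesh* is a number $h\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,H\}$. It is *coarse* if $h=H$ and *fine* otherwise. For $b\in\mathcal A$, let $b^h_s=h\lceil b_s/h\rceil$ and $b^h_{M+1}=0$.

A *dyadic interval* is a set $\{i2^a+1,\dots,(i+1)2^a\}\subseteq\{1,\dots,M\}$ with integers $i,a\ge0$. It is *$h$-flat* if $b^h_s=b^h_{s+1}$ for all its elements $s$. The *$h$-pieces* of $b$ are the maximal $h$-flat dyadic intervals, together with the singletons $\{s\}$ for which $b^h_s>b^h_{s+1}$. They partition the units, and $b^h$ is constant on each.

**Definition 1 (Blocks).** Let $I$ be an $h$-piece of $b$ with last element $r$. Put $p=b^h_r$, and let $d$ be the least element of $\{h,2h,4h,\dots\}$ with
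$$d\ge h+b^h_r-b^h_{r+1}.$$
The tuple $c=(h,I,p,d)$ is a *block of $b$*, written $c\in b$, if $h$ is coarse or $p$ is an odd multiple of $h$. Its *weight* and *payoff* are
$$w_c=|I|+Md,\qquad
\theta_c=\begin{cases}\sum_{s\in I}g_s(p)&\text{if $h$ is coarse},\\[2pt] \sum_{s\in I}\big[g_s(p)-g_s(p+h)\big]&\text{if $h$ is fine}.\end{cases}$$
We write $h_c,I_c,p_c$ for the components of $c$, and $\mathcal C$ for the set of all blocks of bids in $\mathcal A$.

Flat pieces have $d=h$. Every block with $d>h$ is a singleton. The term $Md$ gives extra weight to a unit followed by a large drop in price, where the test $\{y=s\}$ is noisy.

**Lemma 2 (Blocks).** Let $b\in\mathcal A$ and let $C$ be a coarse block of $b$. Write $c\prec C$ if $c$ is a fine block with $I_c\subseteq I_C$.

1. We have $\sum_{s\in I_C}g_s(b_s)=\theta_C+\sum_{c\in b,\,c\prec C}\theta_c$. Consequently $u(b,m)=\sum_{c\in b}\theta_c$.
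2. At most $L$ blocks of $b$ share a given mesh and price.
3. We have $\sum_{c\in b}w_c\le5L^2M$ and $\sum_{c\in b,\,c\prec C}w_c\le3L^2w_C$.
4. For each mesh $h$, we have $\sum_{c\in\mathcal C:\,h_c=h}|I_c|\le4LM/h$.

### 3.3 Local Probes Transfer Feedback to Every Block

Let $\mu$ be a distribution on $\mathcal A$. Put $\mu_c=\Pr_{b\sim\mu}(c\in b)$ and $\mu_{cC}=\Pr_{b\sim\mu}(c\in b,\ C\in b)$. Assume $\mu_c>0$ for all $c\in\mathcal C$.

**The probing rule.** Draw $b\sim\mu$. Independently, select one fine mesh or none, where $h$ has probability $q_h=\varepsilon/(4h)$. No mesh is selected with probability $q_0\ge1/2$, and in that case submit $b$. If $h$ is selected, build a bid $b'$ as follows.

1. For each price, independently choose at most one block of $b$ with mesh $h$ and that price. Each such block is chosen with probability $1/L$.
2. For each chosen block $c$, draw a uniform unit $S_c\in I_c$ and a fair bit $\xi_c$, all independently.
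3. Start from $b^h$. For each chosen $c$, raise every entry before $S_c$ to at least $\min\{1,p_c+2h\}$.
4. Add $\xi_ch$ to entry $S_c$ for each chosen $c$, and submit the result $b'$.

Chosen prices are distinct odd multiples of $h$, so step 3 does not change any entry $S_c$. That step preserves monotonicity, and it leaves room for step 4 because $p_c+h\le1$. Hence $b'$ is a bid, with
$$b^h_s\le b'_s\le b^h_s+2h,\qquad b'_{S_c}=p_c+\xi_ch. \tag{2}$$

**The estimates.** For a chosen block $c$, abbreviate $S=S_c$, $p=p_c$ and $\xi=\xi_c$. Define
$$Z_c=\begin{cases}2(1-2\xi)\big[(v_S-p)\mathbf 1\{y=S\}-\xi h\,\mathbf 1\{y\ge S\}\big]&\text{(allocation feedback)},\\[2pt] 2(1-\xi)\big[g_S(p)-g_S(p+h)\big]&\text{(price feedback)}.\end{cases}$$
Appendix B.3 shows that the second expression can be computed from $(y,z)$. For fine blocks $c$ and coarse blocks $C$, set
$$\hat\theta_c=\frac{L|I_c|Z_c}{q_{h_c}\mu_c}\,\mathbf 1\{c\text{ is chosen}\},$$
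$$\hat\theta_C=\frac{\mathbf 1\{\text{no mesh is selected},\ C\in b\}}{q_0\mu_C}\sum_{s\in I_C}g_s(b_s)-\sum_{c\prec C}\frac{\mu_{cC}}{\mu_C}\hat\theta_c. \tag{3}$$
The correction in (3) lets us estimate payoffs on the coarse grid without paying to bid on that grid.

**Proposition 1 (Transfer).** Let $\Gamma=K+M\sqrt K$ under allocation feedback, and $\Gamma=M\sqrt K$ under price feedback. For every $m$:

1. The submitted bid has expected utility at least $\sum_c\mu_c\theta_c-LM/K$.
2. Every block satisfies $\mathbb E\hat\theta_c=\theta_c$.
3. We have $\mathbb E\sum_{c\in\mathcal C}\mu_c\hat\theta_c^2/w_c=O(L^5\Gamma)$.
4. Every block satisfies $\mu_c|\hat\theta_c|\le\beta_c/4$, where $\beta_c=64LKh_c|I_c|$.

**Remark 1.** Call a law $\eta$ of the rival bids a hypothesis. Let $P_\eta$ be the law of the bidder's randomization and feedback in one round, and let $\theta_c(\eta)=\mathbb E_\eta\theta_c$. Give each block its own alternative hypothesis $\eta_c$. Parts 2 and 3, with two applications of Cauchy–Schwarz, yield
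$$\Big(\sum_c\mu_c\,|\theta_c(\eta_c)-\theta_c(\eta)|\Big)^2\le O(L^5\Gamma)\sum_c\mu_cw_c\,\chi^2(P_{\eta_c}\,\|\,P_\eta).$$
The left side measures disagreement about payoffs, and the right side measures disagreement about the feedback on probed bids. So $\Gamma$ plays the role of the transfer eluder dimension of Xu et al. Their regret theorem assumes a fixed true hypothesis, and we do not invoke it. The variance form in Proposition 1 also handles adversarial rivals.

## 4 The STAIR Algorithm

Let $\mathcal P\subseteq[0,1]^{\mathcal C}$ be the convex hull of the vectors $\mathbf 1_b=(\mathbf 1\{c\in b\})_{c\in\mathcal C}$ for $b\in\mathcal A$. Define
$$\Phi(\nu)=\sum_{c\in\mathcal C}\Big(\frac{w_c}{\gamma}\,\nu_c\ln\nu_c-\beta_c\ln\nu_c\Big),\qquad\gamma=\frac1L\sqrt{\frac M{\Gamma T}},$$
and let $D_\Phi$ be its Bregman divergence.

> **Algorithm 1 (STAIR).** Set $\mu^1=\arg\min_{\nu\in\mathcal P}\Phi(\nu)$. For $t=1,\dots,T$:
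>
> 1. Take any distribution on $\mathcal A$ whose block probabilities are $\mu^t$.
> 2. Submit a bid by the probing rule and compute the estimates $\hat\theta^t$.
> 3. Set $\mu^{t+1}=\arg\max_{\nu\in\mathcal P}\{\langle\nu,\hat\theta^t\rangle-D_\Phi(\nu,\mu^t)\}$.

The polytope $\mathcal P$ contains a point with all coordinates positive. The terms $-\beta_c\ln\nu_c$ therefore keep every $\mu^t_c$ positive.

### 4.1 Analysis

**Theorem 2.** Under allocation feedback, let $K$ be the largest power of four not exceeding $\min\{(MT)^{1/3},T^{2/5}\}$. Then STAIR satisfies
$$\mathrm{Regret}(T)=O\big(L^4(MT^{3/5}+(MT)^{2/3})\big).$$
Under price feedback, let $K$ be the largest power of four not exceeding $T^{2/5}$. Then $\mathrm{Regret}(T)=O(L^4MT^{3/5})$.

The proof is in Appendix A.

### 4.2 The Rates Cannot Be Improved

**Theorem 3.** Let $v\equiv1$. For every algorithm there are i.i.d. rival bids under which the expected regret is at least

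- $2^{-12}(MT)^{2/3}$ with allocation feedback, for every $M\ge1$;
- $2^{-12}MT^{3/5}$ with price feedback, and hence also with allocation feedback, for every $M\ge2$.

In the base instance, all constant bids in $[0,1/2]$ are optimal, and a bid loses utility in proportion to how much it drops over the middle units. We then make one narrow range of prices slightly better on those units. Constant bids find this range slowly. Sloped bids find it faster, but they pay for their slope. Appendix C gives the proof.

## 5 Related Work

The closest work is that of Galgana and Golrezaei (2025). The model, the decomposition of utility across units, and the use of mirror descent on bid marginals in this auction are theirs. The order of the first bound in Theorem 3 is also theirs, and we include it because our construction gives it with little extra work. Potfer and Perchet (2025) compare pay-as-bid and uniform-price auctions with stochastic rivals. Brânzei et al. (2023) and Potfer et al. (2024) study learning in uniform-price auctions.

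With one unit and allocation feedback, the problem is posted pricing, whose $T^{2/3}$ rate is due to Kleinberg and Leighton (2003). Our lower bound adapts their device of hiding a bump in a flat revenue curve. Han, Zhou and Weissman (2020) show that publishing the winning bid gives $\widetilde O(\sqrt T)$ regret for one unit with i.i.d. rivals. Theorem 3 shows that this fails with two units. Cesa-Bianchi et al. (2024) study how disclosure affects regret in single-unit first-price auctions.

Dai, Lin and Slivkins (2026) and Zuo (2026) use small menus of lotteries to improve regret in single-item pricing. A menu lets the seller test one buyer at two prices while earning the average payoff of those prices. A multi-unit bid also tests several prices, but on different units, and spreading the prices can cost utility.

Several of our tools are standard. Telescoping across meshes is chaining, used under partial feedback by Cesa-Bianchi et al. (2017). Sampling each level at its own rate resembles multilevel Monte Carlo (Giles, 2008). The random sign in $Z_c$ is a one-point difference estimate (Flaxman, Kalai and McMahan, 2005). Mirror descent on marginals follows Audibert, Bubeck and Lugosi (2014). Adding a logarithmic barrier to the entropy to handle signed estimates is due to Bubeck, Cohen and Li (2018). The transfer viewpoint of Xu et al. (2026) builds on the eluder dimension of Russo and Van Roy (2013).

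## 6 Conclusion

We determined the minimax regret of pay-as-bid bidding up to logarithmic factors, jointly in the number of units and the horizon. Publishing the lowest accepted bid removes the term $(MT)^{2/3}$. In markets with $M\ge T^{1/5}$, it leaves the worst-case rate unchanged.

**Limitations and Open Questions.** The upper and lower bounds differ by a factor $O(L^4)$. Our guarantee is statistical: it assumes that each convex program in STAIR is solved exactly, and we have not analyzed running time. We assume that the bidder's values are known and fixed. Changing values, budget constraints, and the corresponding joint rate for uniform-price auctions are not covered.

## A Regret Analysis

We prove Theorem 2 in four steps, using the results proved in Appendix B.

**Step 1: Choose a comparator.** Fix a bid $b$ and take $b^\circ$ from Lemma 1. For each $c\in\mathcal C$, pick a bid $b(c)\in\mathcal A$ that has $c$ as a block. Set
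$$\nu^\circ=\Big(1-\frac1T\Big)\mathbf 1_{b^\circ}+\frac1{T|\mathcal C|}\sum_{c\in\mathcal C}\mathbf 1_{b(c)}\in\mathcal P .$$
Utilities lie in $[-M,M]$, so replacing $\mathbf 1_{b^\circ}$ by $\nu^\circ$ changes the total utility by at most $2M$. Lemma 2(1) and Proposition 1(1, 2) give
$$\sum_tu(b,m^t)-\mathbb E\sum_tu(B^t,m^t)\le\frac{(L+1)MT}K+2M+\mathbb E\sum_t\langle\nu^\circ-\mu^t,\hat\theta^t\rangle. \tag{4}$$

**Step 2: Telescope.** First-order optimality of $\mu^{t+1}$ gives
$$\langle\nu^\circ-\mu^{t+1},\hat\theta^t\rangle\le D_\Phi(\nu^\circ,\mu^t)-D_\Phi(\nu^\circ,\mu^{t+1})-D_\Phi(\mu^{t+1},\mu^t).$$
Optimality of $\mu^1$ gives $D_\Phi(\nu^\circ,\mu^1)\le\Phi(\nu^\circ)-\Phi(\mu^1)$. Therefore
$$\sum_t\langle\nu^\circ-\mu^t,\hat\theta^t\rangle\le\Phi(\nu^\circ)-\Phi(\mu^1)+\sum_t\big[\langle\mu^{t+1}-\mu^t,\hat\theta^t\rangle-D_\Phi(\mu^{t+1},\mu^t)\big]. \tag{5}$$

**Step 3: Bound each bracket.** The bracket in (5) is a sum over blocks. Fix a block $c$ and write $\mu^{t+1}_c=\rho\mu^t_c$.

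If $\rho\le2$, the entropy part of the divergence is at least $w_c\mu^t_c(\rho-1)^2/(4\gamma)$. Maximizing the resulting quadratic in $\rho-1$ shows that $c$ contributes at most $\gamma\mu^t_c(\hat\theta^t_c)^2/w_c$.

If $\rho>2$, the barrier part is $\beta_c(\rho-1-\ln\rho)\ge\beta_c(\rho-1)/4$. By Proposition 1(4), $c$ then contributes at most zero.

By Proposition 1(3), each bracket has expectation at most $O(\gamma L^5\Gamma)$.

**Step 4: Bound the range of $\Phi$ and tune.** Lemma 2(4) gives $|\mathcal C|\le8LMK$ and $\sum_c\beta_c\le256L^3MK$. Since $\nu^\circ_c\ge1/(T|\mathcal C|)$ and $\ln(T|\mathcal C|)=O(L)$, we have $\Phi(\nu^\circ)\le O(L^4MK)$.

Next use $a\ln(1/a)\le a\ln|\mathcal C|+1/|\mathcal C|$, the bound $w_c\le3M$, and Lemma 2(3). They give
$$-\Phi(\mu^1)\le\frac{5L^2M\ln|\mathcal C|+3M}\gamma=O(L^3M/\gamma).$$
Substituting into (4) and (5), with the stated $\gamma$, yields
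$$\mathrm{Regret}(T)=O\Big(L^4\Big[\frac{MT}K+MK+\sqrt{M\Gamma T}\Big]\Big).$$

In both models $K\le T^{2/5}$, so $MK$ and $MK^{1/4}\sqrt T$ are at most $MT^{3/5}$. Under price feedback, $MT/K\le4MT^{3/5}$. Under allocation feedback, $\sqrt{MKT}\le(MT)^{2/3}$ and $MT/K\le4\max\{MT^{3/5},(MT)^{2/3}\}$. ∎

## B Proofs of the Supporting Results

### B.1 Proof of Lemma 1

Suppose $p\le p'\le\min\{p,v_s\}+a$ with $a\ge0$. We claim that $g_s(p')\ge g_s(p)-a$. If $x_s(p)=1$, the loss is $p'-p\le a$. If $x_s(p)=0$, then $g_s(p)=0$ and $g_s(p')\ge-a$.

For the first statement, replace each $b_s$ by $\min\{b_s,v_s\}$. This preserves monotonicity and does not decrease any $g_s$. Then round up to the grid and apply the claim with $a=\varepsilon$. For the second statement, apply the claim with $a=4h$. ∎

### B.2 Proof of Lemma 2

There are at most $L$ meshes, at most $L$ lengths of dyadic intervals, and at most $L$ values of $d$.

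*Part 1.* An $h$-flat interval is also $H$-flat, so every $h$-piece lies inside an $H$-piece. For each unit,
$$g_s(b_s)=g_s(b_s^H)+\sum_{h<H}\big[g_s(b^h_s)-g_s(b_s^{2h})\big].$$
Here $b^{2h}_s=b^h_s+h$ if $b^h_s$ is an odd multiple of $h$, and $b_s^{2h}=b^h_s$ otherwise. Sum over $s\in I_C$, and then over the coarse blocks of $b$.

*Part 2.* A level set of $b^h$ consists of an interval of units with $b^h_s=b^h_{s+1}$, followed by at most one further unit. An interval has at most two maximal dyadic subintervals of each length. So the level set contains at most $2\lfloor\log_2M\rfloor+3\le L$ pieces.

*Part 3.* Every piece has $d\le2(h+b^h_r-b^h_{r+1})$. At mesh $h$ there are at most $2L/h$ pieces, and their drops $b^h_r-b^h_{r+1}$ sum to at most $1$. Their weights therefore sum to at most $M+M(4L+2)\le5LM$. Summing over meshes gives the first bound.

Now write $C=(H,I,P,D)$, let $R$ be the last unit of $I$, and fix a fine mesh $h$. On $I$, the entries of $b^h$ lie in $(P-H,P]$. So $I$ contains at most $LH/h$ pieces of mesh $h$. Their drops sum to at most
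$$P-b^h_{R+1}\le P-b^H_{R+1}+H\le D.$$
Their weights sum to at most $|I|+2M(LH+D)\le3Lw_C$. Summing over fine meshes gives the second bound.

*Part 4.* There are at most $2/h$ prices. For each price, the blocks with $d=h$ have total length at most $LM$. So do the singletons with $d>h$. ∎

### B.3 Proof of Proposition 1

**The estimates are computable.** By (1), only $Z_c$ under price feedback needs an argument, and only when $\xi=0$. In that case $x_S(p)=\mathbf 1\{y\ge S\}$. We claim that
$$x_S(p+h)-x_S(p)=\mathbf 1\{y=S-1,\ z\le p+h\}.$$
Suppose $p<m_S\le p+h$. Unit $S$ is lost, and all earlier units are won because their bids are at least $p+h$. Thus $y=S-1$ and $z\le m_S\le p+h$.

Conversely, suppose $y=S-1$ and $z\le p+h$. Then $m_S>p$. If also $m_S>p+h$, then $S>1$ and $b'_{S-1}\le p+h$. Since $b'_{S-1}\ge\min\{1,p+2h\}$, this forces $p+h=1$, contradicting $m_S\le1$.

**Part 1.** By (2) and Lemma 1, probing at mesh $h$ loses at most $4Mh$ relative to $b$. The expected loss is at most $\sum_h4Mhq_h\le LM/K$.

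**Part 2.** Under allocation feedback, (1) and (2) show that the bracket in $Z_c$ equals
$$g_S(p+\xi h)-(v_S-p)\,x_{S+1}(b'_{S+1}),$$
where the last term is zero if $S=M$. That term does not depend on $\xi_c$. Averaging over $\xi_c$ gives
$$\mathbb E_{\xi_c}Z_c=g_S(p)-g_S(p+h).$$
The same identity is immediate under price feedback.

A fine block is chosen with probability $\mu_cq_{h_c}/L$, and $S$ is uniform on $I_c$. Hence $\mathbb E\hat\theta_c=\theta_c$. By Lemma 2(1), the first term of (3) has mean $\theta_C+\sum_{c\prec C}(\mu_{cC}/\mu_C)\theta_c$. Hence $\mathbb E\hat\theta_C=\theta_C$.

**Part 3, fine blocks.** Fix a fine mesh $h$. For an odd multiple $p$ of $h$ in $[0,1]$, define
$$e(s,p,d)=\begin{cases}x_s(p+h)-x_{s+1}(p+h-d)&\text{(allocation feedback)},\\ x_s(p+h)-x_s(p)&\text{(price feedback)}.\end{cases}$$
This quantity is $0$ or $1$.

Let $c=(h,I,p,d)$ be chosen. We have $b'_S\le p+h$. If $S<M$, we also have $b'_{S+1}\ge b^h_{S+1}\ge p+h-d$. So under allocation feedback, (1) gives $\mathbf 1\{y=S\}\le e(S,p,d)$. In both models it follows that
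$$|Z_c|\le2\big(e(S,p,d)+h\big)\le4. \tag{6}$$
Consequently
$$\mathbb E\,\frac{\mu_c\hat\theta_c^2}{w_c}\le\frac{8L}{q_h}\cdot\frac{|I|}{w_c}\sum_{s\in I}\big(e(s,p,d)+h^2\big). \tag{7}$$

We now count, for fixed $d$, the pairs $(s,p)$ with $e=1$. Under price feedback there are at most $M$.

Under allocation feedback and for $s<M$, the condition is $m_s\le p+h<m_{s+1}+d$. At most $(m_{s+1}-m_s+d)/(2h)+1$ prices satisfy it. For $s=M$ there are at most $1/(2h)$ prices. The differences $m_{s+1}-m_s$ telescope and $d\ge h$, so
$$\sum_{s,p}e(s,p,d)\le\frac{2(1+Md)}h. \tag{8}$$

Sum (7) over the blocks of mesh $h$, leaving aside the factor $8L/q_h=32LhK$. There are three contributions.

- *The terms $e$ with $d=h$.* Each pair $(s,p)$ lies in at most $L$ such blocks, and $|I|\le w_c$. The total is at most $2L(1/h+M)$ under allocation feedback and $LM$ under price feedback.
- *The terms $e$ with $d>h$.* These blocks are singletons, so $|I|/w_c=1/(1+Md)$. By (8), the total over all $d$ is at most $2L/h$ under allocation feedback. It is at most $LM$ under price feedback.
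- *The terms $h^2$.* By Lemma 2(4), the total is at most $4LMh\le 4LM$.

So mesh $h$ contributes $O(L^2K(1+Mh))$ under allocation feedback and $O(L^2KMh)$ under price feedback. The fine meshes sum to at most $H$, and $KH=\sqrt K$. Therefore
$$V:=\mathbb E\sum_{c\text{ fine}}\frac{\mu_c\hat\theta_c^2}{w_c}=O(L^3\Gamma).$$

**Part 3, coarse blocks.** Write (3) as $\hat\theta_C=X_C-Y_C$. We have
$$\mathbb E\,\frac{\mu_CX_C^2}{w_C}\le\frac{|I_C|^2}{q_0w_C}\le2|I_C|.$$
By Lemma 2(4), these terms sum to at most $8LM\sqrt K$.

Averaging Lemma 2(3) over $b\sim\mu$, conditionally on $C\in b$, gives $\sum_{c\prec C}(\mu_{cC}/\mu_C)w_c\le3L^2w_C$. By Cauchy–Schwarz,
$$\frac{\mu_CY_C^2}{w_C}\le3L^2\sum_{c\prec C}\mu_{cC}\frac{\hat\theta_c^2}{w_c}.$$
Each fine block of a bid lies in exactly one coarse block of that bid, so $\sum_{C:\,c\prec C}\mu_{cC}=\mu_c$. The terms $\mu_CY_C^2/w_C$ thus sum to at most $3L^2V$ in expectation. Since $\hat\theta_C^2\le2X_C^2+2Y_C^2$, part 3 follows.

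**Part 4.** For a fine block, (6) gives $\mu_c|\hat\theta_c|\le4L|I_c|/q_{h_c}=16LKh_c|I_c|$.

Consider a coarse block $C$. If no mesh is selected, then $Y_C=0$ and $\mu_C|X_C|\le2|I_C|$. Otherwise $X_C=0$. The chosen blocks are disjoint and $\mu_{cC}\le\mu_c$, so
$$\mu_C|Y_C|\le\sum_{c\prec C}\mu_c|\hat\theta_c|\le16LKH|I_C|.$$
Both bounds are at most $\beta_C/4$. ∎

## C Proof of Theorem 3

Fix an integer $n\ge8$ and a number $0<\delta\le1/(8n)$.

**Step 1: Define the instances.** For $p\in[0,1/2]$ and $1\le s\le M$, put
$$F^0_s(p)=\frac1{4(1-p)}+\frac{M+1-2s}{8M}\in\Big[\frac18,\frac58\Big].$$
For $M\ge2$, let $\psi_s=(s-1)(M+1-s)/M^2$ for $1\le s\le M+1$. Then
$$\psi_1=\psi_{M+1}=0,\qquad\psi_s\le\frac14,\qquad|\psi_s-\psi_{s+1}|\le\frac1M,\qquad\Psi:=\sum_{s=1}^M\psi_s\ge\frac M8.$$
For $M=1$, let $\psi_1=\Psi=1/4$.

Cut $[0,1/2]$ into $n$ equal intervals. Let $\phi_j$ be the symmetric tent function of height $1$ on the $j$th interval. Its slopes are $\pm4n$. Define
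$$F^j_s=F^0_s+\delta\psi_s\phi_j\qquad(1\le j\le n),$$
and set $F^j_{M+1}=0$ for $0\le j\le n$. For all $0\le j\le n$ and $s\le M$,
$$(F^j_s)'\ge\frac18\ \text{ almost everywhere},\qquad F^j_s-F^j_{s+1}\ge\frac1{8M}. \tag{9}$$

In instance $j$, each round draws a fresh $U$ uniformly from $[0,1]$. Let $m_s$ be the least $p\in[0,1/2]$ with $F^j_s(p)\ge U$, and let $m_s=1$ if there is none. Then $m$ is nondecreasing, and $\Pr(m_s\le p)=F^j_s(p)$ on $[0,1/2]$.

We may assume that all submitted entries are at most $1/2$. Almost surely each $m_s$ lies in $[0,1/2)\cup\{1\}$. Capping a bid at $1/2$ therefore cannot lower its utility, and the feedback to the original bid can be reconstructed from the feedback to the capped one.

**Step 2: Compute the utilities.** Put $\Delta_s=b_s-b_{s+1}$ for $s<M$. Since $\sum_{i\le s}(M+1-2i)=s(M-s)$, summation by parts shows that the expected utility in instance $0$ is $M/4-G(b)$, where
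$$G(b)=\frac M8\sum_{s<M}\psi_{s+1}\Delta_s\ge0 .$$
Constant bids have $G=0$. The expected regret in instance $0$ is thus at least $R_0:=\mathbb E_0\sum_tG(B^t)$. We will also use
$$\sum_{s<M}\psi_{s+1}^2\Delta_s\le\frac{2G(b)}M. \tag{10}$$

Let $f_j(b)=\Psi^{-1}\sum_s\psi_s\phi_j(b_s)$. These numbers are nonnegative and sum over $j$ to at most $1$. In instance $j$, a bid $b$ has expected utility at most $M/4+\delta\Psi f_j(b)$. The constant bid at the peak of $\phi_j$ has expected utility at least $M/4+\delta\Psi/2$. With $\bar f_j=T^{-1}\sum_tf_j(B^t)$, the expected regret in instance $j$ is at least
$$\delta\Psi T\Big(\frac12-\mathbb E_j\bar f_j\Big). \tag{11}$$

**Step 3: Bound the information in one round.** Let $P_j^b$ be the law of the feedback to $b$ in instance $j$. We claim that
$$\sum_{j=1}^n\mathrm{KL}(P^b_0\,\|\,P^b_j)\le16\delta^2+256\,n\kappa\,\delta^2G(b), \tag{12}$$
where $\kappa=1$ under allocation feedback and $\kappa=n/M$ under price feedback. We bound each divergence by $\int(dP^b_0-dP^b_j)^2/dP^b_j$.

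*Allocation feedback, $M=1$.* Both outcomes have probability at least $1/8$, and each probability changes by $\delta\phi_j(b_1)/4$ in absolute value. The sum is at most $\delta^2$.

*Allocation feedback, $M\ge2$.* The probability of $y=0$ is the same in all instances, because $\psi_1=0$. For $s\ge1$, (1) and (9) give $P_j^b(y=s)\ge1/(8M)$. Moreover,
$$P^b_j(y=s)-P^b_0(y=s)=\delta(\psi_s-\psi_{s+1})\phi_j(b_s)+\delta\psi_{s+1}\big(\phi_j(b_s)-\phi_j(b_{s+1})\big),$$
where the last term is absent for $s=M$. The tents do not overlap, so
$$\sum_j\phi_j(b_s)^2\le1,\qquad\sum_j\big(\phi_j(b_s)-\phi_j(b_{s+1})\big)^2\le\sum_j\big|\phi_j(b_s)-\phi_j(b_{s+1})\big|\le4n\Delta_s.$$
By (10), the left side of (12) is at most
$$8M\Big(\frac{2\delta^2}M+8n\delta^2\cdot\frac{2G(b)}M\Big)=16\delta^2+128n\delta^2G(b).$$

*Price feedback, $M\ge2$.* The law of $(y,z)$ has three parts.

- On $\{y=0\}$ the bidder sees $m_1$, whose law is the same in all instances.
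- For $1\le s\le M$, the outcome $(s,b_s)$ has probability $F^j_s(b_s)-F^j_{s+1}(b_s)$.
- For $1\le s<M$, the outcomes $(s,z)$ with $b_{s+1}<z<b_s$ have density $(F^j_{s+1})'(z)$.

We have $\sum_j(\phi_j')^2=16n^2$ almost everywhere. By (9) and (10), the left side of (12) is at most
$$M\cdot8M\cdot\frac{\delta^2}{M^2}+8\cdot16n^2\delta^2\cdot\frac{2G(b)}M=8\delta^2+\frac{256n^2\delta^2G(b)}M .$$
This proves (12).

**Step 4: Balance.** Let $\mathbb P_j$ be the law of the whole interaction in instance $j$. The chain rule and (12) give
$$\frac1n\sum_{j=1}^n\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\frac{16\delta^2T}n+256\kappa\delta^2R_0 .$$
Suppose $16\delta^2T/n\le1/64$. If $R_0\le2^{-14}/(\kappa\delta^2)$, the right side is at most $1/32$. Pinsker's and Jensen's inequalities then give
$$\frac1n\sum_j\mathbb E_j\bar f_j\le\frac1n+\frac18\le\frac14 .$$
By (11), some instance has expected regret at least $\delta MT/32$. Otherwise instance $0$ has expected regret greater than $2^{-14}/(\kappa\delta^2)$. In either case, one of the $n+1$ instances has expected regret at least
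$$\min\Big\{\frac{\delta MT}{32},\ \frac{2^{-14}}{\kappa\delta^2}\Big\}. \tag{13}$$

Under allocation feedback, take $n=8\lceil(MT)^{1/3}\rceil$ and $\delta=(MT)^{-1/3}/128$. Under price feedback, take $n=8\lceil T^{1/5}\rceil$ and $\delta=T^{-2/5}/128$. Both choices satisfy $\delta\le1/(8n)$ and $16\delta^2T/n\le1/64$. The bound (13) is then at least $2^{-12}(MT)^{2/3}$ and $2^{-12}MT^{3/5}$, respectively. ∎
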